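# ChainNets: The Exact Accuracy–Throughput Trade-off of Computation in Superposition at Full Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-input-multiple-output networks send several inputs through one dense network in a single pass. Existing designs absorb the resulting interference with spare capacity. We show that spare capacity is unnecessary, and we determine the best trade-off between error and throughput when there is none. Our construction, ChainNets, stores $n^2$ arbitrary networks in one dense network with the same total number of weights. It superposes inputs whose addresses form an increasing sequence, and its interference bound is independent of the number of channels. For a network that stores one value per weight, we prove that this construction is exactly optimal for every width, batch size and number of passes. The lower bound allows nonlinear and adaptive binding and unbinding. With $x\sqrt Q$ passes for $Q$ inputs, the optimal error converges to the area of the Logan–Shepp–Vershik–Kerov shape beyond $x$. Thus $(2+o(1))\sqrt Q$ passes are necessary and sufficient for vanishing error. We also show that a square-root speedup is optimal for position-wise linear attention with a shared state of minimal size.

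## 1 Introduction

A dense network applies all of its weights to every input. The MIMONets of Menet et al. [1], like DataMUX [2], share this cost: several inputs are bound to keys, added, processed together, and unbound. Accuracy falls as channels are added, and wider networks tolerate more of them. Menet et al. list the reliance on large, often overparametrized models as a limitation. They also note that their attention mechanism, FAVOR+S, gains only the square root of its number of channels.

This leaves two basic questions. Can superposition accelerate a network that has no capacity to spare, and so cannot simply be made smaller? If it can, what is the best trade-off that any binding mechanism could achieve?

We answer both for networks that memorize an arbitrary real function on a finite domain. Cost is the number of passes through fixed dense weight matrices. Our contributions are as follows.

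(1) We introduce ChainNets, which choose *which* inputs of a batch share a pass. A fixed rescaling of the weights and Hadamard-product keys then suppress interference to any desired level (Section 2).

(2) We apply the construction to deep nonlinear networks (Section 3) and to linear attention (Section 4). In both cases $n^2$ channels need $2n-1$ passes and no additional weights or state.

(3) Our main result is an exact formula for the least error of any scheme at full capacity. ChainNets approach it for every batch size and pass budget with one set of weights. The formula gives a sharp threshold at $2\sqrt Q$ passes (Section 5.1).

(4) We bound what spare capacity can add. If groups of inputs are fixed in advance, superposition gains at most a constant factor more than downsizing does. The same bound gives the square-root limit for attention (Section 5.2).

Proofs are in Appendices A–C. Appendix D states the classical results they use.

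## 2 ChainNets enabling Superposition at Full Capacity

**Concept.** Store four $d\times d$ matrices in one layer, enlarge one of them, and superpose two inputs:

$$
\begin{pmatrix}A_{00}&A_{01}\\A_{10}&\beta^2A_{11}\end{pmatrix}
\begin{pmatrix}x_0\\ x_1/\beta\end{pmatrix}
=\begin{pmatrix}A_{00}x_0+A_{01}x_1/\beta\\ \beta\,(A_{11}x_1+A_{10}x_0/\beta)\end{pmatrix}.
$$

For large $\beta$, one pass yields both $A_{00}x_0$ and $A_{11}x_1$, although every block of the layer is occupied.

In general, fix $\beta>1$ and put $\eta=2/(\beta-1)$. Store matrices $A_{uv}$, indexed by the *cells* of an $n\times n$ grid, as the blocks

$$W_{uv}=\beta^{2uv}A_{uv}.\tag{1}$$

For cells $(u_1,v_1),\dots,(u_N,v_N)$ with $u_1<\dots<u_N$, define

$$\alpha_1=0,\qquad \alpha_{k+1}=\alpha_k+(u_k+u_{k+1})(v_{k+1}-v_k),\qquad \gamma_k=2u_kv_k-\alpha_k .$$

**Lemma 1 (Keys).** *Let $\Delta_{kl}=\gamma_k+\alpha_l-2u_kv_l$, so that $\Delta_{kk}=0$. If the $v_k$ weakly increase, then $\Delta_{kl}\ge|v_k-v_l|$. If they weakly decrease, then $\Delta_{kl}\le-|v_k-v_l|$.*

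Suppose the $v_k$ strictly increase. Bind and superpose inputs $x_l$ as $h=\sum_l\beta^{-\alpha_l}e_{v_l}\otimes x_l$. Unbinding block $u_k$ of the product gives

$$\beta^{-\gamma_k}(Wh)_{u_k}=A_{u_kv_k}x_k+\sum_{l\ne k}\beta^{-\Delta_{kl}}A_{u_kv_l}x_l .\tag{2}$$

The interference coefficients sum to at most $2\sum_{j\ge1}\beta^{-j}=\eta$, whatever the number $N$ of channels.

With $\beta=2^p$, binding only changes floating-point exponents, by $O(pn^2)$. An exponent field of $2\log_2n+\log_2p+O(1)$ bits accommodates this. The suppression in (2) does not rely on cancellation.

**Dynamic inference.** Order the cells by

$$(u,v)\prec(u',v')\iff u<u'\text{ and }v\le v'.$$

A *chain* is a totally ordered set of cells. It is *strict* if its columns are distinct. For a lookup table ($d=1$ and all $x_l=1$), one pass reads any chain. Cells in the same column have the same $\alpha$, and we enter that column in $h$ only once.

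For a batch $S$ of cells, define

$$G_M(S)=\text{the largest number of cells of }S\text{ covered by }M\text{ chains}.$$

With $M$ passes, a ChainNet answers $G_M(S)$ queries. By Dilworth's theorem it answers all of them once $M$ reaches $w(S)$, the size of the largest antichain in $S$. The weights (1) depend on neither $S$ nor $M$, so the operating point can change from batch to batch.

## 3 ChainMLP

Consider $n^2$ networks, or *experts*, of width $d$ and depth $\ell$:

$$f_{uv}(x)=\sigma\big(A^{(\ell)}_{uv}\cdots\sigma(A^{(1)}_{uv}x)\big).$$

Here $\sigma$ is any coordinatewise 1-Lipschitz function. A request consists of an expert and an input.

ChainMLP is a dense network of width $nd$ and depth $\ell$, so it has exactly as many weights as the experts together. Odd layers store $\beta^{2uv}A^{(i)}_{uv}$ in block $(u,v)$, and even layers store it in block $(v,u)$. Each layer computes

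$$h\mapsto\sigma\big(\tilde c\odot W^{(i)}(c\odot h)\big).$$

The keys $c,\tilde c$ are those of (2) on the blocks in use, and zero elsewhere.

**Theorem 2 (Deep protected channels).** *Suppose all expert matrices have $\ell_\infty$ operator norm at most $\kappa$, and all inputs and exact activations have $\ell_\infty$ norm at most $B$.*

*(a) One pass serves any requests whose experts form a strict chain, each with error at most $\eta\kappa B\sum_{i=0}^{\ell-1}((1+\eta)\kappa)^i$.*

*(b) A batch with one request for each of the $n^2$ experts takes $2n-1$ passes.*

*(c) Let $Q\to\infty$ with $Q=o(n^2)$. Then $Q$ requests to independent uniform experts take $(2+o(1))\sqrt Q$ passes with probability tending to one.*

## 4 ChainFormer

In linear attention, channel $(u,v)$ builds a state $A_{uv}=\sum_{j\le L}y_jf_j^\top$ from its values $y_j\in\mathbb R^d$ and key features $f_j\in\mathbb R^R$. It then multiplies the state by its query features $g_i$. Appending a constant coordinate to the values supplies the normalizer.

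We keep all $n^2$ states in one $nd\times nR$ matrix, scaled as in (1).

**Writing in superposition.** Take cells with increasing rows and strictly decreasing columns. Let $y^{(k)},f^{(k)}$ be their values and features at one position. The rank-one update

$$W\leftarrow W+\Big(\sum_k\beta^{\gamma_k}e_{u_k}\otimes y^{(k)}\Big)\Big(\sum_l\beta^{\alpha_l}e_{v_l}\otimes f^{(l)}\Big)^{\!\top}\tag{3}$$

adds $\beta^{\Delta_{kl}}y^{(k)}f^{(l)\top}$ to $A_{u_kv_l}$. Lemma 1 makes the terms with $k\ne l$ small.

**Combining writes and reads.** We write along the antidiagonals of the grid using (3), and read along its diagonals using (2). These keys are independent of the data.

**Theorem 3 (Faithful attention).** *With $2n-1$ rank-one updates and $2n-1$ matrix–vector products per position, ChainFormer computes $A_{uv}g_i$ for all $n^2$ channels. If values have Euclidean norm at most $B$ and features at most $F$, each error is at most $(2\eta+\eta^2)LBF^2$. The same holds for causal attention.*

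## 5 Optimality Results

A table $T\in\mathbb R^P$ is stored in dense matrices $W_j(T)\in\mathbb R^{b_j\times a_j}$, for $j=1,\dots,r$. Biases count as columns. Put $a=\sum a_j$ and $b=\sum b_j$. Place the matrices along the diagonal of $[b]\times[a]$, and let $\mathcal G$ be the set of their cells, ordered by $\prec$.

Given a batch $S\subseteq[P]$ of size $Q$, an *$M$-pass scheme* multiplies each matrix by at most $M$ vectors, one product after another. It then outputs estimates $o_{S,s}$ of $T_s$ for $s\in S$. Each vector and each output may be any function of $S$ and the earlier products. The scheme has no other access to $T$. Binding, activations, routing and unbinding are thus free of charge.

We treat two classes of schemes.

**(A) Linear storage.** The weights are linear in $T$. All other operations are measurable and may be randomized. For $T\sim\mathcal N(0,I)$, the error is

$$\mathrm{err}=\frac1Q\,\mathbb E\sum_{s\in S}(o_{S,s}-T_s)^2 .$$

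**(B) Differentiable storage.** The weights, the multiplied vectors and the outputs are $C^1$ functions of $T$ on some open set. The order of the products depends only on $S$. At any table in this set, the error is the cross-talk

$$\mathrm{err}=\frac1Q\,\mathbb E_S\sum_{s\in S}\|\nabla_To_{S,s}-e_s\|^2 .$$

The two errors agree when the outputs are linear in $T$.

### 5.1 Full capacity

Zero error in class (B) requires at least $P$ weights, since each $e_s$ must lie in the row space of the Jacobian of $T\mapsto W(T)$. We call $P=|\mathcal G|$ *full capacity*, and identify $[P]$ with $\mathcal G$.

**Theorem 4 (Exact trade-off).** *Let $P=|\mathcal G|$, and let $S$ be a uniformly random $Q$-subset. For all matrix sizes, all $1\le Q\le P$ and all $M\ge1$, in each of the classes (A) and (B),*

$$\inf_{M\text{-pass schemes}}\mathrm{err}\;=\;1-\frac{\mathbb E\,G_M(S)}{Q}.$$

*The ChainNet with base $\beta$ is within $\eta^2$ of this value for every $Q$ and $M$.*

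In particular, spreading noise over all channels never does better on average than answering $M$ chains accurately and omitting the rest.

To describe the limit, parametrize $x\in[0,2]$ by $\theta\in[0,\pi]$ and set

$$x=\frac2\pi\big(\sin\theta+(\pi-\theta)\cos\theta\big),\qquad
\Phi(x)=\frac4{\pi^2}\int_0^\theta(\pi-\varphi)\sin\varphi\,(\sin\varphi-\varphi\cos\varphi)\,d\varphi .$$

Put $\Phi(x)=0$ for $x>2$.

**Corollary 5 (Sharp threshold).** *Store $D^2$ values in one $D\times D$ matrix. Let $Q\to\infty$ with $Q=o(D^2)$, and fix $x>0$. The optimal error with $\lfloor x\sqrt Q\rfloor$ passes tends to $\Phi(x)$, which is positive exactly when $x<2$. Moreover, $w(S)/\sqrt Q\to2$ in probability.*

| Passes | $0.5\sqrt Q$ | $\sqrt Q$ | $1.5\sqrt Q$ | $2\sqrt Q$ |
|---|---|---|---|---|
| Limiting optimal error | 0.394 | 0.123 | 0.019 | 0 |

The lower bound also applies to a linear layer of experts, since a request with a one-hot input reads individual weights.

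**Fixed and adversarial batches.** Storing the table in a random order makes any fixed batch uniform. With two copies of a square table, $\lceil\sqrt{2Q}\,\rceil$ passes suffice for *every* batch (Appendix A.4).

**Arbitrary training.** For standard architectures at high accuracy, no assumption is needed on how the weights depend on the table. Call an architecture *definable* if the order of its products depends only on $S$, and all its maps between products, including the outputs, are definable in the real field with exponentiation. This covers ReLU, sigmoid, softmax and normalization layers. The maps may have finitely many parameters $\vartheta$, such as keys, which do not depend on the table.

**Theorem 6.** *For every definable $M$-pass architecture at full capacity there is $\delta>0$ with the following property. For every $\vartheta$, there is a table in $(0,1)^P$ for which no choice of weights answers more than a fraction $\mathbb E\,G_M(S)/Q$ of the pairs $(S,s)$ to within $\delta$.*

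### 5.2 Spare capacity

**Theorem 7.** *Let $P$ be arbitrary. Let $S$ be a random $Q$-subset satisfying $\Pr[I\subseteq S]\le(Q/P)^{|I|}$ for all $I$. Every $M$-pass scheme in class (A) or (B) satisfies*

$$1-\mathrm{err}\;\le\;6M\sqrt{\frac{ab}{PQ}}+\frac{30Mb}{P}+\frac1Q .$$

For a single matrix, let $C=ab/P$ be the overparametrization factor. If $Q\ge4$ and $\mathrm{err}\le1/2$, the theorem gives

$$M=\Omega\big(\min\{\sqrt{Q/C},\;a/C\}\big).\tag{4}$$

For uniform batches and a $D\times D$ matrix with $C$ dividing $D$, this order is attained up to an additive $O(\log C)$ (Appendix A.4).

**Fixed groups.** Suppose $N$ random queries must share a single pass. If $a/C$ exceeds a sufficiently large constant, (4) forces $N=O(C)$. Removing the spare weights would already save a factor $C$ per pass. The gain in Theorem 4 therefore requires treating several passes jointly.

**The square root in attention.** Let each of $N\ge4$ channels store $L$ independent standard Gaussian values in $\mathbb R^d$, under fixed orthonormal key features. Suppose the channels share a $b\times a$ state that is linear in the values. At a given position, each channel independently asks for a uniformly random one of its values. The answers are computed from $M$ products with the state, as in FAVOR+S.

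Select one uniform coordinate of each answer. The resulting batch has one independent uniform entry from each of $N$ groups of size $Ld$. Theorem 7 applies with $Q=N$ and $P=NLd$. If the state has size $O(NLd)$ and $a\ge\sqrt N$, then error at most $1/2$ per coordinate requires $M=\Omega(\sqrt N)$. Theorem 3 attains $2\sqrt N-1$ for square $N$, with a state of size exactly $NLd$.

## 6 Related Work

Superposing inputs for throughput is due to DataMUX [2] and MIMONets [1]. The latter bounds interference for random keys and introduces a grid of attention channels, which inspired Section 4. Cheung et al. [3] superpose the weights of several models.

Theory on superposition has studied Boolean circuits [4, 5], collections of small networks [6], linearly readable features [7] and associative memories [8]; see [9] for a survey. These analyses concern a single pass. Their constructions need more width as more inputs are active, for example $\tilde O(m^{2/3}s^2)$ for $s$-sparse circuits of width $m$ in [4]. To our knowledge, the optimal trade-off over several passes has not been determined before.

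The closest scheduling idea comes from communication networks. Birk, Linial and Meshulam [10] avoid interference by transmitting along induced matchings. Alon, Moitra and Sudakov [11] split nearly complete graphs into $n^{1+o(1)}$ such matchings. In our setting, their graphs give $(1-o(1))n^2$ experts and $n^{1+o(1)}$ passes with zero–one keys. That approach needs no large dynamic range, but it leaves blocks empty and cannot reach $O(n)$ passes [11, Section 3.1].

On fixed diagonals, the quadratic exponents in (1) are the idea behind Strassen's degeneration of matrix multiplication to independent products [12]. For general chains, the keys are dual variables of an assignment problem, as in the matrix scaling of Olschowka and Neumaier [13]. The partition in Appendix A.4 follows Brandstädt and Kratsch [14].

Our lower bound draws on dimension counting for products, due to Shoup and Smolensky [15], and on Sturmfels's use of the Robinson–Schensted–Knuth correspondence for determinantal rings [16]. Our additional step is to filter an exterior power so that dimension counts add up to the exact mean-square error.

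## 7 Conclusion

Superposition can accelerate a dense network even when every weight stores independent information. In that regime, Greene's statistic $G_M$ gives the exact trade-off between error and throughput, and the best asymptotic rate at vanishing error is $\sqrt Q/2$ inputs per pass. Two questions remain open: the exact trade-off with spare capacity, and a lower bound for arbitrary nonlinear storage at a fixed word length.

## References

[1] N. Menet, M. Hersche, G. Karunaratne, L. Benini, A. Sebastian, A. Rahimi. MIMONets: Multiple-input-multiple-output neural networks exploiting computation in superposition. NeurIPS, 2023.

[2] V. Murahari, C. Jimenez, R. Yang, K. Narasimhan. DataMUX: Data multiplexing for neural networks. NeurIPS, 2022.

[3] B. Cheung, A. Terekhov, Y. Chen, P. Agrawal, B. Olshausen. Superposition of many models into one. NeurIPS, 2019.

[4] K. Hänni, J. Mendel, D. Vaintrob, L. Chan. Mathematical models of computation in superposition. arXiv:2408.05451.

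[5] M. Adler, N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318.

[6] L. Bushnaq, J. Mendel. Circuits in superposition: Compressing many small neural networks into one. AI Alignment Forum, 2024.

[7] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

[8] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.

[9] D. Shi, X. Li, A. Han, J. M. Hernández-Lobato. Feature superposition in neural networks: From theory to practice. arXiv:2609.06862.

[10] Y. Birk, N. Linial, R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. IEEE Trans. Inf. Theory 39, 1993.

[11] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253.

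[12] V. Strassen. Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. 375/376, 1987.

[13] M. Olschowka, A. Neumaier. A new pivoting strategy for Gaussian elimination. Linear Algebra Appl. 240, 1996.

[14] A. Brandstädt, D. Kratsch. On partitions of permutations into increasing and decreasing subsequences. Elektron. Informationsverarb. Kybernet. 22, 1986.

[15] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. FOCS, 1991.

[16] B. Sturmfels. Gröbner bases and Stanley decompositions of determinantal rings. Math. Z. 205, 1990.

[17] W. Fulton, J. Harris. *Representation Theory*. Springer, 1991.

[18] W. Fulton. *Young Tableaux*. Cambridge University Press, 1997.

[19] C. Greene. An extension of Schensted's theorem. Adv. Math. 14, 1974.

[20] B. F. Logan, L. A. Shepp. A variational problem for random Young tableaux. Adv. Math. 26, 1977.

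[21] A. M. Vershik, S. V. Kerov. Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. Soviet Math. Dokl. 18, 1977.

[22] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1996.

[23] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A. ChainNets Details

### A.1 Proof of Lemma 1

We have $\Delta_{kl}=\alpha_l-\alpha_k-2u_k(v_l-v_k)$. Telescoping gives

$$\Delta_{kl}=\begin{cases}\sum_{j=k}^{l-1}(u_j+u_{j+1}-2u_k)(v_{j+1}-v_j),&l>k,\\[2pt] \sum_{j=l}^{k-1}(2u_k-u_j-u_{j+1})(v_{j+1}-v_j),&l<k.\end{cases}$$

In each term the first factor is at least one. The second factors have a common sign, and their absolute values sum to $|v_k-v_l|$. ∎

### A.2 Proof of Theorem 2

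Transposing a strict chain gives a strict chain. Channel $k$ moves from block $v_k$ to block $u_k$ in odd layers and back in even layers, so (2) applies at every layer. Let $\delta_i$ be the largest channel error after layer $i$. Then $\delta_0=0$ and

$$\delta_i\le\kappa\delta_{i-1}+\eta\kappa(B+\delta_{i-1}).$$

This proves (a). The $2n-1$ diagonals $u-v=\text{const}$ are strict chains, which proves (b). Part (c) is proved in Appendix C. ∎

### A.3 Proof of Theorem 3

Fix a block $(u,v)$ and a position. The update for the antidiagonal with coordinate sum $z\ne u+v$ changes $A_{uv}$ by at most $\beta^{-|z-u-v|}BF$ in operator norm. Summing over $z$ and over positions, each stored block has error at most $\eta LBF$ and norm at most $(1+\eta)LBF$.

By (2), the output error is at most $\eta LBF^2+\eta(1+\eta)LBF^2$. These bounds hold after every prefix of the sequence. ∎

### A.4 Two further schedules

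**Adversarial batches.** Any set of at most $k(k+3)/2$ cells splits into at most $k$ chains or antichains. If its largest antichain has at most $k$ cells, this is Dilworth's theorem. Otherwise, remove an antichain of $k+1$ cells. At most $(k-1)(k+2)/2$ cells remain, and induction applies. For $Q$ cells, $k=\lceil\sqrt{2Q}\,\rceil$ suffices.

An antichain has distinct columns, and its rows weakly decrease as its columns increase. It therefore becomes a chain in a second copy that stores entry $(u,v)$ at $(v,D+1-u)$.

**Spare capacity.** Store $P=D^2/C$ entries in $C$ diagonal blocks of side $n=D/C$. A block has at most $\binom nm\binom{n+m-1}m$ antichains of size $m$, and none if $m>n$. For a uniform batch,

$$\Pr[w(S)\ge m]\le C\binom nm\binom{n+m-1}m\Big(\frac QP\Big)^m\le C\Big(\frac{2\mathrm e^2Q}{Cm^2}\Big)^m .$$

This is at most $\delta$ once $m\ge6\sqrt{Q/C}+\log_2(C/\delta)$. In addition, $D/C$ passes always suffice.

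## Appendix B. Theoretical Basis for the Lower Bounds

Write $\Pi_K$ for orthogonal projection onto $K$. An *$M$-pass subspace* of $\mathbb R^{\mathcal G}=\bigoplus_j\mathbb R^{b_j}\otimes\mathbb R^{a_j}$ is one of the form

$$V=\bigoplus_j\mathbb R^{b_j}\otimes X_j,\qquad \dim X_j\le M .$$

For a linear map $\Psi:\mathbb R^{\mathcal G}\to\mathbb R^P$ and a family $(V_S)$ of $M$-pass subspaces, define the *score*

$$\mathbb E_S\sum_{s\in S}\|\Pi_{\Psi V_S}e_s\|^2 .$$

Let $\tau$ be the supremum of all scores.

### B.1 From schemes to subspaces

**Lemma 8.** *Every scheme in class (A) or (B) has $\mathrm{err}\ge1-\tau/Q$.*

*Proof.* For a run on batch $S$, let $X_j$ be the span of the vectors multiplied by $W_j$. Let $V_S$ be the resulting $M$-pass subspace.

*Class (A).* Condition on the scheme's randomness and write $W(T)=\Psi^\top T$. The run reveals inner products of $T$ with vectors spanning $\Psi V_S$. Given the past, each of these vectors is fixed. By induction, the conditional law of $T$ given the run is Gaussian with covariance $I-\Pi_{\Psi V_S}$.

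Any estimate of $T_s$ thus has conditional mean-square error at least $1-\|\Pi_{\Psi V_S}e_s\|^2$. For each fixed $T$, the family $(V_S)$ has score at most $\tau$. Averaging over $T$ proves the claim.

*Class (B).* Let $z_i=W_{j_i}x_i$ be the successive products. There is a dense open set of tables on which all maps $T\mapsto(z_1,\dots,z_i)$, for all $S$ and $i$, have locally constant rank. Call these tables *regular*. Fix one, and let $\Psi^\top$ be the Jacobian of $W$ there.

By the constant rank theorem, the kernel of the derivative of $(z_1,\dots,z_i)$ is the tangent space of its level set. Hence any $C^1$ function of $T$ that is determined by $z_1,\dots,z_i$ has zero derivative along this kernel.

Take $\xi\perp\Psi V_S$, so that $(\partial_\xi W_{j_i})x_i=0$ for all $i$. If $\partial_\xi z_1,\dots,\partial_\xi z_{i-1}$ vanish, then $\partial_\xi x_i=0$, and so

$$\partial_\xi z_i=(\partial_\xi W_{j_i})x_i+W_{j_i}\partial_\xi x_i=0 .$$

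By induction all $\partial_\xi z_i$ vanish, and hence so does $\partial_\xi o_{S,s}$. Thus $\nabla o_{S,s}\in\Psi V_S$, which gives

$$\|\nabla o_{S,s}-e_s\|^2\ge1-\|\Pi_{\Psi V_S}e_s\|^2.\tag{5}$$

This proves the claim at regular tables. Continuity of the error extends it to the others. ∎

### B.2 A filtration of the exterior power

For a subspace $K$ of a Euclidean space $E$ and $1\le t\le Q$, put

$$F_t(K)=\Lambda^tK\wedge\Lambda^{Q-t}E\subseteq\Lambda^QE .$$

For an orthonormal basis $(e_s)$ of $E$, the wedges $e_S=\bigwedge_{s\in S}e_s$ with $|S|=Q$ form an orthonormal basis of $\Lambda^QE$.

**Lemma 9.** $\displaystyle\sum_{s\in S}\|\Pi_Ke_s\|^2=\sum_{t=1}^Q\|\Pi_{F_t(K)}e_S\|^2 .$

*Proof.* Extend an orthonormal basis of $K$ to one of $E$. The space $F_t(K)$ is spanned by the basis wedges with at least $t$ factors in $K$. So $\sum_t\Pi_{F_t(K)}$ multiplies each basis wedge by its number of factors in $K$. It therefore equals the operator

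$$y_1\wedge\dots\wedge y_Q\mapsto\sum_iy_1\wedge\dots\wedge\Pi_Ky_i\wedge\dots\wedge y_Q .$$

The diagonal entry of this operator at $e_S$ is $\sum_{s\in S}\langle e_s,\Pi_Ke_s\rangle$. ∎

**Lemma 10.** *For $1\le t\le Q$, there is a subspace $H_{Q,t}\subseteq\Lambda^Q\mathbb R^{\mathcal G}$ that contains $F_t(V)$ for every $M$-pass subspace $V$ and satisfies*

$$\dim H_{Q,t}=\#\{S\subseteq\mathcal G:|S|=Q,\ G_M(S)\ge t\}.$$

*Proof.* The group $\Gamma=\prod_j\mathrm{GL}_{a_j}$ acts on the column factors. By Fact D.1,

$$\Lambda^Q\mathbb R^{\mathcal G}\cong\bigoplus_{|\lambda^1|+\dots+|\lambda^r|=Q}\ \bigotimes_j\ \mathbb S_{(\lambda^j)'}(\mathbb R^{b_j})\otimes\mathbb S_{\lambda^j}(\mathbb R^{a_j}).$$

Let $H_{Q,t}$ be the sum of the components with $\sum_j(\lambda^j_1+\dots+\lambda^j_M)\ge t$. It is $\Gamma$-invariant.

Cells in different matrices are comparable, so $G_M$ is additive over the matrices. Fact D.2, applied to each matrix, gives the stated dimension.

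By invariance, it suffices to prove the containment when each $X_j$ is spanned by the first $\min(M,a_j)$ coordinate vectors. Then $F_t(V)$ is spanned by the wedges $e_I$ that have at least $t$ cells in these columns. These are weight vectors whose total weight on these columns is at least $t$.

In a semistandard tableau, entries at most $M$ lie in the first $M$ rows. So no such weight occurs in a component outside $H_{Q,t}$. Hence $F_t(V)\subseteq H_{Q,t}$. ∎

### B.3 Proof of Theorem 4

*Lower bound.* First let $\Psi$ be invertible, and put $H'_t=(\Lambda^Q\Psi)H_{Q,t}$. Then $F_t(\Psi V_S)\subseteq H'_t$ for every $S$. Lemmas 9 and 10 give

$$
\sum_S\sum_{s\in S}\|\Pi_{\Psi V_S}e_s\|^2
\le\sum_{t=1}^Q\sum_S\|\Pi_{H'_t}e_S\|^2
=\sum_{t=1}^Q\dim H_{Q,t}
=\sum_SG_M(S).\tag{6}
$$

The middle equality holds because the inner sum is the trace of a projection.

If $\Psi$ is singular, take invertible maps $\Psi_i\to\Psi$. Choose $v\in V_S$ with $\Psi v=\Pi_{\Psi V_S}e_s$. Then

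$$\|\Pi_{\Psi_iV_S}e_s\|^2\ge1-\|e_s-\Psi_iv\|^2\longrightarrow\|\Pi_{\Psi V_S}e_s\|^2 .$$

So the bound in (6) holds for $\Psi$ as well. Therefore $\tau\le\mathbb E\,G_M(S)$, and Lemma 8 applies.

*Upper bound.* Store the table as in (1). Choose $M$ disjoint chains covering $G_M(S)$ cells of $S$, read them with (2), and output zero for the remaining cells. This scheme is linear in $T$, so it belongs to both classes.

For a covered cell, the interference coefficients have $\ell_1$ norm at most $\eta$, so the error is at most $\eta^2$. Every other cell has error one. ∎

### B.4 Proof of Theorem 6

Put $g^*=\sum_SG_M(S)$ and suppose the statement fails. By definable choice (Fact D.4), there are definable $\vartheta(\delta)$ and $W(\delta,T)$ with the following property. For all $\delta>0$ and $T\in(0,1)^P$, the set $\mathcal A(\delta,T)$ of pairs answered to within $\delta$ has at least $g^*+1$ elements.

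Let $\rho_{S,s}=o_{S,s}-T_s$ if $(S,s)\in\mathcal A(\delta,T)$, and let $\rho_{S,s}=0$ otherwise. These functions are definable and bounded by $\delta$. For each $\delta$, there is an open set of tables of full measure on which the scheme is $C^1$ and $\mathcal A$ is locally constant.

On any axis-parallel line, $\rho_{S,s}$ has at most $k$ continuous monotone pieces, where $k$ is independent of the line and of $\delta$. Hence

$$\int_{(0,1)^P}|\partial_i\rho_{S,s}|\,dT\le2k\delta .$$

For small $\delta$, some table in the open set therefore has $\sum_{S,s}\|\nabla\rho_{S,s}\|^2<1$. By continuity we may take it to be regular. Summing (5) over $\mathcal A$ gives

$$\sum_{S}\sum_{s\in S}\|\Pi_{\Psi V_S}e_s\|^2>|\mathcal A|-1\ge g^*,$$

which contradicts (6). ∎

### B.5 Proof of Theorem 7

Fix $\Psi$ and $(V_S)$, and let $H=(\Lambda^t\Psi)H_{t,t}$. This space contains $\Lambda^t(\Psi V_S)$ for every $S$. A chain is determined by its set of rows and its multiset of columns. Counting $M$-tuples of chains with $t$ cells in total, Lemma 10 gives

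$$\dim H\le\binom{Mb}t\binom{Ma+t-1}t .$$

Let $\mu_1,\dots,\mu_Q\in[0,1]$ be the eigenvalues of the $S\times S$ submatrix of $\Pi_{\Psi V_S}$. Given $S$, let $Y$ be a sum of independent Bernoulli variables with these means. The score equals $\mathbb EY$.

By a union bound, $\Pr[Y\ge t\mid S]$ is at most the $t$-th elementary symmetric polynomial of the $\mu_i$. This polynomial is a sum of principal minors, so

$$\Pr[Y\ge t\mid S]\le\sum_{I\subseteq S,\,|I|=t}\|\Pi_{\Lambda^t(\Psi V_S)}e_I\|^2\le\sum_{I\subseteq S,\,|I|=t}\|\Pi_He_I\|^2 .$$

Averaging over $S$ yields

$$\Pr[Y\ge t]\le\Big(\frac QP\Big)^t\dim H\le\Big(\frac{\mathrm e^2QMb(Ma+t)}{Pt^2}\Big)^t .$$

Let $t_0=6M\sqrt{Qab/P}+30MbQ/P$. For $t\ge t_0$, the base is at most $\mathrm e^2(1/36+1/30)<1/2$. Thus $\mathbb EY\le t_0+1$, and Lemma 8 finishes the proof. ∎

## Appendix C. Asymptotics of the Schedule

Draw $Q$ independent uniform points in the unit square and round them to an $n\times n$ grid. A *weak chain* is a sequence of distinct points whose cells weakly increase in both coordinates. Each consecutive pair contributes one *tie* for each cell coordinate in which it agrees.

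**Lemma 11.** *Let $Q\to\infty$ with $Q=o(n^2)$, let $M\ge1$, and fix $\delta>0$. With probability tending to one, every $M$ disjoint weak chains have fewer than $\delta M\sqrt Q$ ties in total.*

*Proof.* Put $y=2\sqrt Q/n$ and $z=1/(2y)$, so that $z\to\infty$. Give each weakly increasing sequence in $[n]$ the weight $z^{\text{ties}}$. The total weight $c_m$ of the sequences of length $m$ is the coefficient of $X^m$ in $(1+X/(1-zX))^n$. Evaluating at $X=y$ gives

$$c_m\le y^{-m}(1+2y)^n\le y^{-m}\mathrm e^{4\sqrt Q}.$$

The expected sum of $z^{\text{ties}}$ over $M$-tuples of disjoint weak chains is therefore at most

$$\Big(\sum_{m\ge0}Q^mn^{-2m}c_m^2\Big)^M\le\big(2\mathrm e^{8\sqrt Q}\big)^M .$$

By Markov's inequality, the failure probability is at most $(2\mathrm e^{8\sqrt Q}z^{-\delta\sqrt Q})^M$, which tends to zero. ∎

Every strict chain of cells is an increasing sequence of points, and every increasing sequence is a weak chain. Deleting the second member of each tied pair turns a weak chain into a strict one. So the largest numbers of points covered by $M$ chains of these three kinds differ by $o(M\sqrt Q)$ in probability. Fact D.3 therefore holds for strict and for weak chains. By reflection, it also holds for decreasing sequences.

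**Proof of Theorem 2(c).** Order the requests by strict increase in both coordinates. The antichains are exactly the reflected weak chains. The largest has $(2+o(1))\sqrt Q$ elements, and Dilworth's theorem gives the schedule. ∎

**Proof of Corollary 5.** Take $n=D$, and generate $S$ by drawing cells until $Q$ distinct ones have appeared. Among the first $Q'=\lceil(1+\delta)Q\rceil$ draws, the expected number of repeats is $O(Q^2/D^2)=o(Q)$. With probability tending to one, $S$ thus contains the first $Q$ draws and is contained in the first $Q'$.

Hence $G_M(S)$ is at least the strict-chain count for $Q$ draws, minus $o(Q)$ for repeats. It is at most the weak-chain count for $Q'$ draws. Letting $\delta\to0$ and using continuity of $\Phi$ gives $G_M(S)/Q\to1-\Phi(x)$ in probability. The ratio is bounded, so its expectation converges too, and Theorem 4 applies.

Likewise, $w(S)$ lies between the longest reflected strict chain for $Q$ draws and the longest reflected weak chain for $Q'$ draws. So $w(S)/\sqrt Q\to2$. ∎

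## Appendix D. Supporting Theorems

**Fact D.1 (Skew Cauchy decomposition [17, Lecture 6], [18, Chapter 8]).** As a representation of $\mathrm{GL}_b\times\mathrm{GL}_a$,

$$\Lambda^q(\mathbb R^b\otimes\mathbb R^a)\cong\bigoplus_{|\lambda|=q}\mathbb S_{\lambda'}(\mathbb R^b)\otimes\mathbb S_\lambda(\mathbb R^a),$$

where $\lambda'$ is the conjugate partition. The module $\mathbb S_\lambda(\mathbb R^a)$ has a basis of weight vectors indexed by the semistandard tableaux of shape $\lambda$ with entries in $[a]$. The weight of a tableau records the multiplicities of its entries.

**Fact D.2 (Dual RSK and Greene's theorem [18, Section 3.1 and Appendix A.4], [19]).** The $q$-subsets $S\subseteq[b]\times[a]$ are in bijection with pairs of semistandard tableaux of shapes $\lambda'$ and $\lambda$, where $|\lambda|=q$, with entries in $[b]$ and $[a]$ respectively. Under this bijection, $G_M(S)=\lambda_1+\dots+\lambda_M$.

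To fix conventions, list the cells by increasing row, break ties by decreasing column, and row-insert the word of column indices. The weakly increasing subsequences of this word are exactly our chains.

**Fact D.3 (Limit shape [20, 21], combined with [19]).** Take $Q$ independent uniform points in the unit square. In probability, the longest increasing sequence has length $(2+o(1))\sqrt Q$. For fixed $x>0$, the largest union of $\lfloor x\sqrt Q\rfloor$ increasing sequences has $(1-\Phi(x)+o(1))Q$ points. Here $\Phi(x)$ is the area beyond abscissa $x$ under the limit curve

$$\theta\mapsto\tfrac2\pi\big(\sin\theta+(\pi-\theta)\cos\theta,\ \ \sin\theta-\theta\cos\theta\big),\qquad 0\le\theta\le\pi .$$

**Fact D.4 (O-minimality [22, 23]).** In the real field with exponentiation:

- A definable family of nonempty sets has a definable selection.
- A definable function on an open set is $C^1$ outside a relatively closed null set.
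- In a definable family of functions of one variable, the number of continuous monotone pieces is uniformly bounded.

## Appendix E. Limitations

Our speedups count passes through fixed dense matrices. Hardware that can fetch and apply a single expert uses fewer arithmetic operations than a ChainNet. Each request must also use only part of a layer. We claim no speedup for arbitrary full-width inputs to an arbitrary dense matrix.

Serving $N$ random inputs per pass requires a batch of about $4N^2$, which adds latency. Outside the fixed diagonal schedules, the keys depend on the routing.

The weights span a range of $\beta^{\Theta(n^2)}$. This takes only logarithmically many exponent bits, but standard floating-point formats accommodate only small $n$. We have run no experiments.

Some condition on storage or accuracy is necessary for the lower bounds, because one real weight can encode an entire quantized table. Theorem 6 removes the condition on storage, but its accuracy threshold depends on the architecture and is not explicit.
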